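# The Cost and Complexity of On/Off Ramp Metering under Stochastic Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the throughput problem of Jin, Kurzhanskiy and Amin for a $K$-cell highway with Markovian capacities. An operator fixes the admitted inflows and the on/off state of every ramp meter, subject to bounded queues. We show that the stable configurations can encode an arbitrary graph. Consequently, when off-ramps and complete closures are allowed, the optimal throughput is NP-hard to approximate within $K^{1-\gamma}$ for every $\gamma>0$. We also determine the worst-case ratio of optimal dynamic to optimal static throughput. Over highways on which a fraction $\rho$ of the first cell's traffic reaches the last cell, its supremum is exactly $\sum_{i\ge0}\min\{1,2^{-i}/\rho\}$. Finally, deciding whether a demand can be stabilized is weakly NP-hard already for identical cells, no off-ramps, and one two-mode incident hotspot.

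## 1 Introduction

Jin, Kurzhanskiy and Amin [1] posed the following design problem for a highway with random capacities:

$$\max\ \text{throughput}\qquad\text{s.t. the on-ramp queues are bounded on average.}\tag{P0}$$

The decision is a static *configuration* $(v,w)$. Here $v_k$ is the inflow admitted at ramp $k$, and $w_k$ says whether the ramp or the mainline has priority at the merge. They replace the constraint by a sufficient Lyapunov condition and obtain a mixed-integer program. For a single incident hotspot, they derive a fast rule for $w$, the *margin criterion*. We ask about (P0) itself: *how good is the best static configuration, and can it be found?*

Earlier work on this model gives separate necessary and sufficient stability conditions [3]. Related papers treat priorities at one merge [4] and mode-dependent control of single-origin networks [5]. For deterministic capacities, [6] gives conditions under which simple metering is optimal. Worst-case comparisons of static and dynamic policies are known for pricing [7, 8], and optimal control of general queueing networks is intractable [9]. To our knowledge, neither the complexity of (P0) nor its gap to dynamic metering has been determined. A line of cells with monotone dynamics might be expected to be easy. The following example suggests otherwise.

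**Example 1.** Four ramps have capacities $(4,6,8,10)$ and demands $\frac{223}{224}(2,3,4,5)$. They feed a hotspot whose capacity switches slowly between 21 and 7, each with probability $1/2$. The cells are as in Section 4.1. Of the eight choices of $(w_2,w_3,w_4)$, exactly two are stable: $(0,0,1)$ and its complement $(1,1,0)$. They correspond to the identity $2+5=3+4$.

Section 2 specifies the model. Section 3 analyzes stability, and Section 4 draws the consequences for (P0).

Our contributions are (a) a highway whose stable inflows encode a given graph (Theorem 1), (b) hardness of approximating (P0) in the general model (Theorem 2), (c) the exact worst-case gap to dynamic metering for each through fraction (Theorem 3), and (d) hardness of choosing $w$ at a two-mode hotspot (Theorem 4). These are worst-case results. The constructions for (a)–(c) use many modes and complete closures, and the one for (d) uses slow switching.

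## 2 Highway model and control policies

We use the cell transmission model [2] in the form of [1]. The mode $I(t)$ is a finite irreducible continuous-time Markov chain. In mode $i$, cell $k$ has capacity $F_k(i)\in\{\mathsf F_k,\mathsf F_k-\Delta_k\}$. The state $x=(q,n)$ consists of queues $q_k\ge0$ and densities $n_k\in[0,n_k^{\max}]$. The sending and receiving flows are

$$S_k=\min\{\alpha_kn_k,F_k(I)\},\qquad T_k=\beta_k(n_k^{\max}-n_k).$$

Ramp $k$ *offers* $D_k=\mathsf R_k$ when it is *backlogged* ($q_k>0$), and $D_k=\min\{v_k,\mathsf R_k\}$ otherwise. A fraction $\rho_k\in(0,1]$ of the outflow of cell $k<K$ stays on the mainline. With $S_0=f_0=0$ and $f_K=S_K$,

$$r_k=\min\{D_k,(T_k-(1-w_k)\rho_{k-1}S_{k-1})_+\},\tag{1}$$

$$f_{k-1}=\min\{S_{k-1},(T_k-r_k)/\rho_{k-1}\},\tag{2}$$

$$\dot q_k=v_k-r_k,\qquad \dot n_k=\rho_{k-1}f_{k-1}+r_k-f_k.\tag{3}$$

Thus a metered ramp ($w_k=0$) yields to the mainline, and an unmetered ramp ($w_k=1$) has priority. Solutions are Lipschitz and satisfy (3) almost everywhere.

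We adopt three conventions.

- The merge formulas printed in [1] have shifted indices and omit $\rho_{k-1}$. Equations (1)–(2) are the standard form of the rule described there; compare [3].
- A ramp with $v_k=0$ is *closed* and has no queue.
- Different modes may share a capacity vector. The vectors can be made distinct by prepending $\lceil\log_2(\text{number of modes})\rceil$ cells without traffic.

Write $|\cdot|$ for the $\ell_1$ norm, and $v_{\le j}=v_1+\dots+v_j$. A configuration is *stable* if, for some $Z<\infty$ and every initial condition,

$$\limsup_{t\to\infty}\frac1t\int_0^t\mathrm E|q(s)|\,ds\le Z.$$

Given a demand $d$, the value $J^{\rm stat}$ of (P0) is the supremum of $\sum_kv_k$ over stable $(v,w)$ with $0\le v\le d$. Let $J^{\rm off}$ be the same supremum with all meters off, $w=\mathbf 1$.

A *dynamic policy* starts from the empty highway and replaces (1) by any measurable rates with

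$$0\le r_k\le\min\{\mathsf R_k,T_k\},\qquad \int_0^tr_k\le d_kt.$$

It may know the entire future of $I$. Let $J^{\rm dyn}$ be the supremum of $\limsup_t t^{-1}\mathrm E\int_0^t\sum_kr_k$ over these policies. Then $J^{\rm off}\le J^{\rm stat}\le J^{\rm dyn}$.

The *through fraction* is $\rho=\rho_1\cdots\rho_{K-1}$. To *normalize* the highway, multiply every density, queue, flow and capacity with index $k$ by $\rho_k\cdots\rho_{K-1}$. This turns (1)–(3) into the same equations with all $\rho_k=1$. The throughput becomes

$$c\cdot v,\qquad 1/\rho=c_1\ge c_2\ge\dots\ge c_K=1.$$

Every such $c$ arises, from $\rho_k=c_{k+1}/c_k$. We work with normalized highways from now on.

## 3 Stability analysis

We begin with a version of the known monotonicity and $\ell_1$ contraction properties of traffic models [10, 11].

**Lemma 1.** *Consider two highways, unprimed and primed, with the same parameters, priorities and mode path.*

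*(a) Suppose they are driven by arbitrary measurable offers $D,D'$. For almost every $t$, if $D_k\ge D'_k$ on a set $U$ and $D_k\le D_k'$ off $U$, then*

$$\tfrac{d}{dt}|(n-n')_+|\le\sum_{k\in U}(r_k-r_k').$$

*(b) Suppose the offers come from queues with inflows $v\le v'$. Let $z$ be Lipschitz, with $0\le z\le q'$ and $\dot z\ge\theta-r'$ for a constant vector $\theta$. Then, almost everywhere,*

$$\tfrac{d}{dt}\big(|(q-z)_+|+|(n-n')_+|\big)\le\sum_{k:\,q_k>z_k}(v_k-\theta_k).$$

**Proof.** (a) Let $P=\{k:n_k>n_k'\}$. The left side minus the right side is $-1_P(K)(f_K-f_K')\le0$ plus the sum over $k$ of

$$(1_P(k)-1_U(k))(r_k-r'_k)+(1_P(k)-1_P(k-1))(f_{k-1}-f'_{k-1}).\tag{4}$$

At merge $k$, each of the two flows is nondecreasing in $T_k$ and in its own offer ($D_k$ or $S_{k-1}$), and nonincreasing in the other offer. Their sum is $\min\{D_k+S_{k-1},T_k\}$.

If $k\in P$, then $T_k\le T_k'$ and both coefficients in (4) lie in $\{0,1\}$. An offer with coefficient 1 is at most its primed counterpart, and an offer with coefficient 0 is at least its counterpart. Hence (4) is nonpositive. If $k\notin P$, the coefficients lie in $\{0,-1\}$ and all these comparisons reverse, with the same conclusion.

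(b) The set $U=\{k:q_k>z_k\}$ satisfies the hypothesis of (a). Add the inequalities $\dot q_k-\dot z_k\le v_k-\theta_k-(r_k-r_k')$ for $k\in U$. ∎

Taking $U=\emptyset$ in (a) shows that smaller offers give smaller densities. Taking $z=q'$ and $\theta=v=v'$ in (b) shows that the dynamics preserve order and that $|x-x'|$ is nonincreasing. In particular, solutions are unique.

For existence, define the available service

$$s_k=\min\{\mathsf R_k,(T_k-(1-w_k)S_{k-1})_+\}.$$

Replace $r_k$ by the Lipschitz function $\min\{s_k,v_k+q_k/\eta\}$ and take a locally uniform subsequential limit of solutions as $\eta\to0$. Where the limiting queue is positive, these rates converge to $s_k$. Where it is zero, they converge weakly to $v_k$, so $v_k\le s_k$ almost everywhere there. Their lower bound $\min\{s_k,v_k\}$ then forces local $L^1$ convergence. Hence the limit solves (1)–(3).

The next lemma combines Loynes' construction [12] with a standard drift argument.

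**Lemma 2.** *Start empty, with inflow $a$ and priorities $w$. Almost surely, $t^{-1}\int_0^tr$ converges to a deterministic vector $\theta=\theta(a,w)\le a$. If $(a,w)$ is stable, then $\theta=a$. Moreover, $(v,w)$ is stable whenever, for every $k$, either $v_k<\theta_k$ or $v_k=0$.*

**Proof.** Take $I$ stationary on $\mathbb R$. Let $s^h(t)$ be the available service at time $t$ when the highway starts empty at time $t-h$. By monotonicity, $s^h$ decreases to a limit $s^\infty$, and $s^\infty(t)\le s(t)\le s^h(t)$ for $t\ge h$. The bounding processes are stationary and ergodic. Letting $h\to\infty$ shows that the time average of $s$ converges to $\mathrm Es^\infty(0)$. Since

$$q_k(t)=\max_{0\le u\le t}\int_u^t(a_k-s_k),$$

the first claim holds with $\theta_k=\min\{a_k,\mathrm Es_k^\infty(0)\}$. It holds from every initial mode, since each has positive probability. If $\theta_k<a_k$, then $q_k$ grows linearly, which proves the second claim.

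For the third, let primes denote the system just studied, and put

$$z_k(t)=\max_{0\le u\le t}\int_u^t(\theta_k-r_k').$$

Then $z$ satisfies the hypotheses of Lemma 1(b). Also $z_k(t)\le\theta_kt$, and $\mathrm E|z(t)|=o(t)$ by the first claim.

Run $(v,w)$ from any state $x$. Let $\mu>0$ be the least value of $\theta_k-v_k$ over open ramps. For fixed $\tau$ and large $|x|$, some $q_k$ exceeds $z_k$ throughout $[0,\tau]$. Lemma 1(b) then gives

$$|x(\tau)|\le|x|-\mu\tau+|z(\tau)|+|n^{\max}|.$$

Choose $\tau$ so that $\mathrm E|x(\tau)|\le|x|-1$ for all large $|x|$ and all initial modes. Increments over time $\tau$ are bounded, so for some constant $C$ and all $x$,

$$\mathrm E|x(\tau)|^2-|x|^2\le-2|x|+C.$$

Summing over successive intervals proves stability, with a bound independent of the initial condition. ∎

We now construct the highway that encodes a graph. For a graph on $\{1,\dots,N\}$, let $H_j$ be the set of neighbors $h$ of $j$ with $h>j$.

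**Theorem 1.** *Let $\mathcal G$ be a graph on $\{1,\dots,N\}$, and let $g_1,\dots,g_N$ and $1/\varepsilon$ be positive integers. In time polynomial in $N$, $1/\varepsilon$ and $\log\max_j g_j$, one can construct $\sigma>0$ and a normalized highway with $K=N+1$ cells and demands $d_j=\sigma g_j$, $d_K=0$, with the following properties.*

*(i) For every independent set $P$ and every $w$, the inflow equal to $(1-\varepsilon)d$ on $P$ and zero elsewhere is stable.*

*(ii) A causal dynamic policy keeps the queues bounded on average under the whole inflow $(1-\varepsilon)d$.*

*(iii) If $(v,w)$ is stable, $v\le d$, and $\sum_{h\in H_j}v_h\ge(1+\varepsilon)d_{\le j}$, then*

$$v_{\le j}\le\varepsilon d_{\le j}+d_{\le j-1}.$$

*If $\mathcal G$ is complete, the last term can be omitted.*

The idea is to pass one unit of empty road upstream to ramp $j$, stopping on the way at each ramp of $H_j$. A backlogged neighbor fills this space whatever its priority.

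**Proof.** *Construction.* Put $\delta=\varepsilon/(10K)$, $m=\delta^{-3}$ and $\lambda=3\delta^{-4}$. For every $k$, let

$$n_k^{\max}=\mathsf R_k=1,\qquad\alpha_k=\beta_k=\lambda,\qquad\mathsf F_k=\Delta_k=\lambda/2.$$

The mode process is assembled from the following pieces.

- *Pulse $k$* is a mode of mean duration $\delta^2$ in which only cell $k$ has positive capacity.
- A *pause* is a mode of mean duration $1/\delta$ in which all capacities vanish.
- A *round of type $j$* consists of pulses $K,K-1,\dots,j$, with a pause after pulse $k$ exactly when $k\in H_j\cup\{j\}$.
- A *block of type $j$* repeats this round, ending after each repetition with probability $1/g_j$.
- A *closure* consists of $m$ successive modes with all capacities zero, each of mean duration $\Lambda/m$, where $\Lambda=2Km\,g_{\le N}/\delta^2$.

A *cycle* is a closure, then $m$ blocks of type 1, then $m$ blocks of type 2, and so on up to type $N$. Repeating the cycle defines an irreducible chain with $O(mK^2)$ modes.

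A round has mean duration at most $2K/\delta$, so the mean cycle length $\Lambda'$ is at most $(1+\delta)\Lambda$. Set $\sigma=m/\Lambda'$. Then $d_j$ is the long-run rate of rounds of type $j$.

Call a round *good* if each pulse lasts between $\delta^3$ and $\delta$ and each pause lasts at least 1. A round is bad with probability at most $3K\delta$, independently of the numbers of rounds. Good rounds have two properties, for any $w$.

(A) *If $n_{k+1}\le y$ when pulse $k$ begins, then $n_k\le y+3\delta$ when it ends. For $k=K$ this holds with $y=0$.*

Indeed, for $k<K$ we have $n_k+n_{k+1}\le1+y+2\delta$ during the pulse. Whenever $n_k\ge y+3\delta$, both $S_k$ and $T_{k+1}$ are therefore at least $\lambda\delta$. Hence $\dot n_k\le2-\lambda\delta\le-\delta^{-3}$, which suffices. For $k=K$ only $S_K$ matters.

(B) *If ramp $k$ offers $\mathsf R_k$ throughout a pause, then $n_k\ge1-\delta$ at its end.*

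This holds because $\dot n_k=\min\{1,\lambda(1-n_k)\}$ during the pause.

*Part (i).* Use the inflow equal to $d$ on $P$ and zero elsewhere, and let $j\in P$. The ramps of $H_j$ are closed. In a good round of type $j$, repeated use of (A) thus gives $n_j\le3K\delta$ after pulse $j$.

If $\theta_j<d_j$, then ramp $j$ is eventually always backlogged. By (B), it then releases at least $1-4K\delta$ in each such round. In every case, therefore,

$$\theta_j\ge(1-3K\delta)(1-4K\delta)d_j>(1-\varepsilon)d_j.$$

Apply Lemma 2.

*Part (ii).* Let ramp $j$ make its offer only during the last pause of rounds of type $j$. As in (i), it releases at least $1-4K\delta$ per good round of type $j$ while backlogged. A queue longer than $\tau$ stays positive for time $\tau$. Its expected release in that time is at least $(1-7K\delta)d_j\tau-o(\tau)$, uniformly in the initial state. The drift argument of Lemma 2 applies to each queue.

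*Part (iii).* In one cycle, let $W$ be the time interval occupied by rounds of type at most $j$, and let $Y$ be their number. Then $Y$ has mean $y=m\,g_{\le j}$ and variance at most $\delta^3y^2$. The closure length has mean $\Lambda$ and variance $\delta^3\Lambda^2$. Note that $K\le\delta y$.

Call the cycle *regular* if $Y\le(1+\delta)y$ and the closure lasts at least $(1-\delta)\Lambda$. By Chebyshev's inequality, it is irregular with probability at most $2\delta$. Thus

$$\mathrm E[Y1_{\rm irregular}]\le2\delta y+\mathrm E|Y-y|\le3\delta y.$$

Consider a regular cycle. During its closure, the ramps of $H_j$ receive at least

$$(1+\varepsilon)\frac{1-\delta}{1+\delta}\,y>(1+2\delta)y.$$

Each pulse $k\le N$ moves at most one unit, because cell $k+1$ cannot discharge. From the start of the cycle to the end of $W$, all ramps together therefore release at most $K+Y\le(1+2\delta)y$. Hence some $h\in H_j$ is backlogged throughout $W$.

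By (B), pulse $h-1$ moves at most $\delta$ in every good round of type $i\le j$ with $h\in H_i$. This covers $i=j$, and it covers all $i\le j$ if $\mathcal G$ is complete. Cell $j$ discharges only during $W$, and its outflow there exceeds that of cell $h-1$ by at most $K$.

In any cycle, the outflow of cell $j$ is thus at most

$$Y1_{\rm irregular}+\delta Y+\#\{\text{bad rounds in }W\}+K+\#\{\text{rounds of type}<j\},$$

where the last term is omitted for complete $\mathcal G$. These bounds are i.i.d. over cycles. The first four terms have total mean at most $(5+3K)\delta y\le\varepsilon y$, and the last has mean $m\,g_{\le j-1}$.

By Lemma 2, the long-run outflow of cell $j$ is $v_{\le j}$. The law of large numbers and division by $\Lambda'$ give (iii). ∎

## 4 The throughput problem

In the complexity statements, all parameters are rationals written in binary, and the modes are listed explicitly. We use Zuckerman's theorem [13]: for every $\gamma>0$, approximating the independence number $\operatorname{ind}(\mathcal G)$ of an $N$-vertex graph within $N^{1-\gamma}$ is NP-hard.

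**Theorem 2.** *For every $\gamma>0$, it is NP-hard to approximate $J^{\rm stat}$ within a factor $K^{1-\gamma}$. The same holds for $J^{\rm off}$.*

**Proof.** Let $M=10N$. Apply Theorem 1 with $\varepsilon=1/M$ and $g_j=M^{j-1}$. Choose the off-ramps so that $c_j=M^{N-j}$ for $j\le N$. Then $c_jd_j$ has a common value $\sigma'$. Part (i) gives

$$J^{\rm off}\ge\sigma'(\operatorname{ind}(\mathcal G)-1/10).$$

Conversely, let $(v,w)$ be stable with $v\le d$, and put $P=\{j:v_j>4d_j/M\}$. Suppose $j<h$ are adjacent members of $P$. Since $d_{\le j}\le2d_j$, we have $v_h>4d_j\ge(1+\varepsilon)d_{\le j}$. Part (iii) gives $v_j\le2d_j/M+2d_j/M$, a contradiction.

So $P$ is independent. The ramps outside $P$ contribute at most $4N\sigma'/M$, and hence

$$J^{\rm stat}\le\sigma'(\operatorname{ind}(\mathcal G)+2/5).$$

Since $K=N+1$, the result follows from Zuckerman's theorem. ∎

On these highways, dynamic metering serves almost all of the demand, while a static configuration must essentially choose an independent set. The next result determines how large such a gap can be. Define

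$$\Gamma(\rho)=\sum_{i\ge0}\min\{1,2^{-i}/\rho\}.$$

This equals $1+1/\rho$ for $\rho\ge1/2$. In general $\Gamma(\rho)\le2+\log_2(1/\rho)$, with equality when $1/\rho$ is a power of two.

**Theorem 3.** *Every $K$-cell highway with through fraction $\rho$ satisfies*

$$J^{\rm dyn}\le\min\{K,\Gamma(\rho)\}\,J^{\rm off}.$$

*For each $\rho\in(0,1]$, the supremum of $J^{\rm dyn}/J^{\rm stat}$ over all demands and highways with through fraction $\rho$, with any number of cells and modes, is $\Gamma(\rho)$.*

The factor two in the proof is modeled on the classical guarantee for maximal matchings. The extremal example adapts the triangular instance from online matching [14].

**Proof.** *Upper bound.* Fix a dynamic policy with rates $\bar r$. Choose times attaining its limsup along which $t^{-1}\mathrm E\int_0^t\bar r$ converges to a vector $a\le d$. Its throughput is $c\cdot a$.

For $0\le b\le a$, let $\theta=\theta(b,\mathbf1)$ and $U=\{k:\theta_k<b_k\}$. We claim that

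$$|\theta|\ge\max\Big\{\sum_{k\in U}b_k,\ \sum_{k\notin U}b_k\Big\}\ge|b|/2.\tag{5}$$

The bound by the second sum is immediate. For the first, let $\tau$ be an almost surely finite time after which every ramp of $U$ is backlogged under $(b,\mathbf 1)$. Consider an auxiliary unmetered highway, initially empty. Its offers are $\bar r_k(t)$ for $k\in U$ and $t\ge\tau$, and zero otherwise.

The dynamic policy is itself an unmetered highway driven by the offers $\bar r$. By Lemma 1(a), the auxiliary densities are at most those of the policy. Hence all auxiliary offers are accepted.

The auxiliary offers are also at most those under $(b,\mathbf1)$. So are its densities, and therefore its exit flow $f_K$. Since mainline storage is bounded, conservation gives

$$\sum_{k\in U}\int_\tau^t\bar r_k\le|\theta|t+o(t)\quad\text{almost surely}.$$

The rates are bounded, so taking expectations yields $\sum_{k\in U}a_k\le|\theta|$. This proves (5).

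By Lemma 2, $J^{\rm off}\ge c\cdot\theta$. If $b$ keeps only the $k$th coordinate of $a$, then (5) gives $J^{\rm off}\ge c_ka_k$. This proves the bound $K$.

Next, divide $[0,X]$, where $X=|a|$, into consecutive intervals of lengths $a_1,\dots,a_K$. Let $\phi$ equal $c_k$ on the $k$th interval. For $y\le X$, let $b_k$ be the length of the part of that interval lying in $[0,y]$. Then $\theta\le b$ and $|\theta|\ge y/2$. Since $\phi$ is nonincreasing,

$$J^{\rm off}\ge c\cdot\theta\ge\int_{y/2}^y\phi.$$

In particular, $J^{\rm off}\ge X/2$. Using also $\phi\le1/\rho$, we obtain

$$c\cdot a=\sum_{i\ge0}\int_{2^{-i-1}X}^{2^{-i}X}\phi\le\sum_{i\ge0}\min\Big\{J^{\rm off},\frac{2^{-i-1}X}{\rho}\Big\}\le\Gamma(\rho)J^{\rm off}.$$

*Sharpness.* Let $\psi=2^i$ on $(2^{-i-1},2^{-i}]$ for $i\in\mathbb Z$. Since $\psi(2y)=\psi(y)/2$, we have $\int_y^{2y}\psi=1/2$ for all $y>0$. Also,

$$\int_0^1\min\{\psi,1/\rho\}=\Gamma(\rho)/2.$$

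Apply Theorem 1 to the complete graph on $N\ge2/\rho$ vertices, with all $g_j=1$. Take $c_k=\min\{\psi(k/N),1/\rho\}$ for $k\le N$. The through fraction is then $\rho$. By (ii) and convergence of Riemann sums,

$$J^{\rm dyn}\ge(1-\varepsilon)N\sigma\,(\Gamma(\rho)/2-o(1))\qquad(N\to\infty).$$

Let $(v,w)$ be stable with $v\le d$. Let $j\ge1$ be the least index with $v_{j+1}+\dots+v_N<(1+\varepsilon)j\sigma$. If $j>1$, part (iii) at $j-1$ gives $v_{\le j-1}\le\varepsilon N\sigma$. Every $v_k$ is at most $\sigma$, and $c$ is nonincreasing. Therefore

$$c\cdot v\le\sigma\sum_{k=j+1}^{2j}\psi(k/N)+\frac{(2\varepsilon N+1)\sigma}{\rho}\le N\sigma\Big(\frac12+\frac{2\varepsilon+1/N}{\rho}\Big).$$

Let $N\to\infty$ and $\varepsilon\to0$. ∎

Thus optimizing over all on/off patterns gives the same worst-case guarantee as switching every meter off. The constant is unchanged if dynamic policies must be causal and keep the queues bounded, since the policy in Theorem 1(ii) does both.

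Large gaps require severe perturbations. Suppose $F_k(i)\ge\kappa\mathsf F_k$ for all $k,i$. Averaging the flow constraints gives $a_{\le k}\le\mathsf F_k$ and $a_{\le k}(1/\alpha_k+1/\beta_k)\le n_k^{\max}$. Hence $q=0$, $n_k=\kappa a_{\le k}/\alpha_k$ is an equilibrium in every mode under the inflow $\kappa a$. Monotonicity and Lemma 2 then give $J^{\rm off}\ge\kappa J^{\rm dyn}$.

### 4.1 Hardness for a stationary incident hotspot

The difficulty in Theorem 2 lies in choosing $v$. We now show that choosing $w$ is also hard, in the setting of the margin criterion.

Let $g_1,\dots,g_K$ be positive integers with sum $2A$, where $A$ is an integer and $\max_kg_k\le A$. Deciding whether some subset sums to $A$ is the NP-complete problem Partition [15]. Take all $\rho_k=1$ and

$$\alpha_k=\beta_k=1,\qquad n_k^{\max}=6A,\qquad\mathsf F_k=3A,\qquad\mathsf R_k=2g_k.$$

Only cell $K$ is perturbed. Its capacity $C(t)$ switches between $3A$ and $A$ at rate $\nu$ in each direction. Set

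$$\eta=\frac1{32A},\qquad d=(1-\eta)g,\qquad0<\nu\le\frac{\eta}{12AK(K+1)}.$$

A vector $w$ *ranks* the ramps: ramp $k$ is above all upstream ramps if $w_k=1$, and below all of them if $w_k=0$.

**Theorem 4.** *On this highway, $(d,w)$ is stable if and only if the $g_k$ in some initial segment of the ranking sum to $A$. Hence deciding whether some $w$ stabilizes a given demand is NP-hard, even for identical cells, no off-ramps, and one hotspot with two equally likely modes.*

**Proof.** *Reduction to point queues.* For an inflow $v\le g$, consider initially empty queues $\hat q$ with no mainline. The capacity $C(t)$ is allocated to their offers in rank order.

In the interior of a sojourn of $C$, each offer changes at most once. To see this, induct on rank, assuming that the capacity left for a ramp is nondecreasing in time. Once its queue empties, it stays empty. So its offer is nonincreasing, and the capacity it leaves is nondecreasing. Each sojourn thus splits into at most $K+1$ *pieces* with constant offers and allocations.

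On one piece, let $\varphi_k\le3A$ be the total allocation to ramps $1,\dots,k$. Call $k$ *free* if $\varphi_k=D_{\le k}$. Set $\hat n_k=\varphi_k$ if $k$ is free, and $\hat n_k=6A-\varphi_k$ otherwise. We check that $(\hat q,\hat n)$ solves (1)–(3) on the piece.

- If $k$ is free, so is $k-1$. Then $T_k\ge3A\ge S_{k-1}+D_k$, and both offers are accepted.
- If $k$ is not free, then $T_k=\varphi_k$. Moreover, $S_{k-1}$ equals $D_{\le k-1}$ if $k-1$ is free, and $3A$ otherwise. In either case, (1)–(2) split $\varphi_k$ between ramp $k$ and the upstream ramps as the ranking does.
- Finally, $S_K=\varphi_K$, whether or not $K$ is free.

Between pieces, $\hat n$ jumps by at most $6AK$ in norm. Sojourns occur at rate $\nu$. By $\ell_1$ contraction, the true queues, started empty, satisfy

$$\limsup_{t\to\infty}|q(t)-\hat q(t)|/t\le6AK(K+1)\nu\le\eta/2\quad\text{almost surely}.\tag{6}$$

*Sufficiency.* Suppose an initial segment sums to $A$, and use the inflow $g$. The point queues of that segment stay empty. The total offer is then at most $A+2A=3A$. So when $C=3A$, every backlogged ramp $k$ is served at rate $2g_k$.

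Since $C=3A$ half of the time, $\hat q(t)=o(t)$. By (6), $\theta_k(g,w)\ge g_k-\eta/2>d_k$. Lemma 2 gives stability.

*Necessity.* Suppose no initial segment sums to $A$, and use the inflow $d$. Let $j$ be the first ramp in the ranking at which the running sum of the $g_k$ exceeds $A$. Call that sum $B$. Then

$$A+1\le B\le A-1+g_j\le2A-1.$$

In the point model, the ramps above $j$ never queue. Since $(1-\eta)B>A$, the ramps below $j$ receive nothing when $C=A$. When $C=3A$, they receive at most $2(2A-B)$, and there are two cases.

1. Ramp $j$ is backlogged. The ramps ranked at or above $j$ offer at least $B+g_j-1/16\ge2B-A+1/2$. The lower ramps then receive at most $2(2A-B)-1/2$.
2. Ramp $j$ is not backlogged. The total flow is then at most $B+2(2A-B)\le3A-1$.

One of these cases occupies at least $t/4-o(t)$ of $[0,t]$. If it is the first, the lower ramps release at most $(2A-B-1/8)t+o(t)$. If it is the second, all ramps together release at most $(2A-1/4)t+o(t)$.

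Since $|g-d|=1/16$, we get $\liminf_t|\hat q(t)|/t\ge1/16>\eta/2$. By (6), the true queues grow linearly.

*Hardness.* Any set $P$ is an initial segment of the ranking for $w=1_P$. Indeed, the order of two ramps is decided by the downstream one, which is higher exactly when it belongs to $P$. So a stabilizing $w$ exists exactly when the Partition instance is solvable. ∎

The margin criterion and Algorithm 1 of [1] concern the Lyapunov-based program, and Theorem 4 does not contradict them. However, every stabilizing $w$ above displays a partition. Unless P = NP, no polynomial-time rule can therefore stabilize every hotspot demand for which a stabilizing $w$ exists.

## 5 Concluding remarks

With admission control, static on/off configurations attain a fraction $1/\Gamma(\rho)$ of the best dynamic throughput, and this fraction is sharp. Their optimal throughput is hard to approximate in general, and feasibility of a demand is hard to decide at a single hotspot.

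The hotspot reduction uses large integers, so it leaves room for an approximation scheme in the two-mode case. We also leave open the exact dynamic-to-static gap when the relative capacity drops are bounded away from one.
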